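\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\widetilde d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{The Critical Inequality in Contextual Dynamic Pricing\\ Is the Exact Price of Three Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For contextual dynamic pricing with linear demand in dimension $d$, Chai, Duan, Fan and Wang (2024) gave a three-stage algorithm whose regret is governed by a critical inequality and becomes dimension-free at horizons beyond roughly $d^4$. We determine how far these results can be improved. For every fixed number $M$ of stages and every spectral profile of the limiting design matrix, we find the minimax regret up to a constant factor, once the horizon exceeds $d$ by a polylogarithmic factor. It solves an \emph{iterated} critical inequality, whose case $M=3$ is the inequality of Chai et al. With three stages, therefore, only logarithmic factors can be removed, even if the stages end at arbitrary stopping times. With $M\ge3$ stages, the threshold for dimension-free regret is of order exactly $d^{2+2/(M-2)}$. We also show that three is the largest fixed number of stages for which the spectrum need not be known. One three-stage policy is optimal for all profiles up to a logarithm, whereas for each $M\ge4$ every policy loses a polynomial factor on some profile.
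\end{abstract}

\section{Introduction}

A seller who personalizes prices has to learn demand from the customers it is serving. It often does so in a few stages, because each new pricing rule must be fitted, reviewed and deployed. The regret then depends on the horizon $T$, the covariate dimension $d$, and the number of stages $M$.

For linear demand, two stages give regret of order $\sqrt{dT}$ up to logarithms \cite{ZJY}. Chai et al.\ \cite{CDFW} showed that a third stage can remove the dimension. Under a diversity condition on the features, their localized explore-then-commit (LetC) algorithm has regret $O(\sqrt T\log T)$ when $T\gtrsim d^4\log^2T$. In general, its regret is determined by a critical inequality involving the \emph{degenerate dimension}, a soft count of the small eigenvalues of the design matrix at optimal prices. The algorithm is tuned with a guess of this quantity.

The lower bound in \cite{CDFW} is $\sqrt T$, for $T>d^6$. It leaves three questions open. Is the critical inequality sharp? Must the degenerate dimension be guessed? Is the horizon $d^4$ necessary? We answer all three, and each answer depends on the number of stages.

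\paragraph{Our contributions}
\begin{enumerate}
\item We characterize the minimax regret of $M$-stage policies for every spectral profile (Theorem~\ref{thm:main}). Each stage applies one scalar map to the pricing error, and the critical inequality of \cite{CDFW} results from applying it twice. The lower bound allows stages to end at arbitrary stopping times. The upper bound has no logarithmic factor.
\item We determine when the degenerate dimension must be known (Theorem~\ref{thm:adapt}). With three stages, not knowing it costs at most a factor $\log T$. With any fixed $M\ge4$, it costs a power of $d$.
\item Under the diversity condition, the minimax regret is of order $\sqrt T+Md(T/d)^{1/M}$, uniformly over $2\le M\le\log(T/d)$ (Theorem~\ref{thm:diverse}). Dimension-free regret thus needs horizon $d^4$ with three stages, $d^3$ with four, and $d^{8/3}$ with five. Three stages need $d^4$ even when the feature distribution is known (Theorem~\ref{thm:known}).
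\end{enumerate}

\paragraph{Related works}
The demand model is due to Ban and Keskin \cite{BK}. The $\sqrt T$ barrier caused by uninformative optimal prices goes back to \cite{BR,KZ}, and we reuse their idea for that term. Zhao, Jiang and Yu \cite{ZJY} proved a $\sqrt{dT}$ lower bound without restrictions on the spectrum. That diverse covariates can replace exploration is a theme of \cite{BBK,CDFW26}. For multinomial logit demand with unrestricted updates, \cite{JNS} obtained regret $O(\log(Td)(\sqrt T+d\log T))$.

Pricing with few price changes and no covariates is studied in \cite{CSW,CCW}. Geometric schedules and rates of the form $T^{1/M}$ are familiar from \cite{CCW} and from batched bandits \cite{PRCS,GHRZ}. The closest such result is that of Han et al.\ \cite{Han}, who obtain margin-dependent bounds proportional to $(T/d^2)^{1/M}$, tight up to logarithms, for finite-action linear bandits with Gaussian contexts and fixed schedules. Jiang and Ma \cite{JM} found a polynomial price for an unknown margin in batched nonparametric bandits. Our impossibility result has a different source, namely the classical limit on detecting a weak signal spread over many coordinates \cite{IS}. We know of no earlier lower bound matching the critical inequality or the threshold $d^4$.

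\paragraph{Paper organization}
Section~\ref{sec:setup} defines the problem and Section~\ref{sec:alg} gives two algorithms. Section~\ref{sec:main} states the results and Section~\ref{sec:con} lists what remains open. The proofs are in the appendix.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a random vector, $\|x\|_{\psi_2}$ is the supremum of the sub-Gaussian norms of $v^\top x$ over unit vectors $v$. The subvector of $y$ indexed by $B$ is $y_B$. Positive constants $c,C$ may change between occurrences. In upper bounds they depend only on the model constants $\ell,u,\sigma,\kappa$ below. In lower bounds they are absolute unless a dependence is indicated. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $T\ge\max\{d,3\}$ and $M\ge2$.

\section{Problem set-up}\label{sec:setup}

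\paragraph{Contextual linear demand model:}
In round $t\le T$, the seller sees a context $x_t\in\mathbb R^d$, posts a price $p_t\in[\ell,u]$, and observes
\[
D_t=x_t^\top\alpha+p_t\,x_t^\top\beta+\varepsilon_t .
\]
The contexts are i.i.d.\ with law $\mu$. The shocks are i.i.d., centered, sub-Gaussian with variance proxy $\sigma^2$, and independent of the contexts. We call the unknown pair $(\mu,\theta)$, with $\theta=(\alpha,\beta)$, a \emph{market}. The optimal price and the regret are
\[
p^\star(x)=-\frac{x^\top\alpha}{2x^\top\beta},\qquad
\Reg(T)=\sum_{t=1}^T(-x_t^\top\beta)\{p_t-p^\star(x_t)\}^2 .
\]

\paragraph{Policies with $M$ stages:}
Let $\mathcal H_t$ be the data from rounds $1,\dots,t$, and let $U$ be an independent random seed. An \emph{$M$-stage policy} consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_M=T$ for the filtration $\sigma(U,\mathcal H_t)$, and measurable maps $\pi_m$ into $[\ell,u]$, with
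\[
p_t=\pi_m(U,\mathcal H_{\tau_{m-1}},x_{\tau_{m-1}+1},\dots,x_t)\qquad\text{for }\tau_{m-1}<t\le\tau_m .
\]
Demands observed during a stage can be used to end that stage, but not to set its prices. The policy has a \emph{fixed schedule} if the $\tau_m$ are deterministic. Every tuning of LetC is a three-stage policy with a fixed schedule. Every policy is a $T$-stage policy.

\paragraph{Minimax regret:}
For a class $\M$ of markets, let $\Reg_M^\star(\M)$ be the infimum of $\sup_{\M}\E\Reg(T)$ over $M$-stage policies. Our upper bounds hold for any $0<\ell<u$ and any noise as above. In all lower bounds, and in the definition of $\Reg_M^\star$, we take $[\ell,u]=[3,5]$ and standard Gaussian noise.

\section{Two explore-then-refit algorithms}\label{sec:alg}

In a \emph{burn-in round}, the price is $\ell$ or $u$ with equal probability, as in \cite{CDFW}. All estimates are ordinary least squares (OLS) fits of $D_t$ on the regressor $(x_t,p_tx_t)$. The \emph{greedy price} $p(x;\widehat\theta)$ is the projection of $-x^\top\widehat\alpha/(2x^\top\widehat\beta)$ onto $[\ell,u]$ if $x^\top\widehat\beta<0$, and is $u$ otherwise. Both algorithms use a sufficiently large constant $K$ and halt at round $T$.

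\paragraph{Algorithm 1: $M$ stages on a fixed schedule.}
The inputs are budgets $R_1\le\dots\le R_{M-1}$ and lengths $n_2,\dots,n_M\ge1$ with $n_M=T$.
\begin{itemize}
\item \emph{Stage 1.} Collect disjoint folds $F_1,\dots,F_{M-1}$, where $F_m$ consists of $r_m=\lceil KR_m\rceil$ burn-in rounds. Fit $\widehat\theta_1$ on $F_1$.
\item \emph{Stage $m=2,\dots,M$.} Post $p(x_t;\widehat\theta_{m-1})$ for $\lceil n_m\rceil$ rounds. If $m<M$, fit $\widehat\theta_m$ on these rounds together with $F_m$.
\end{itemize}
Prices are never perturbed after Stage 1. The reserved fold provides the ridge effect that LetC obtains from localized exploration.

\paragraph{Algorithm 2: three stages without a guess.}
Let $r_0=\lceil Kd\log^2T\rceil$.
\begin{itemize}
\item \emph{Stage 1.} Assign burn-in rounds alternately to folds $F_1$ and $F_2$. Whenever both have size $r\in\{r_0,2r_0,4r_0,\dots\}$, fit $\widehat\theta^{\,r}$ on $F_1$ and compute
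\[
\widehat N_r=r_0\Tr\Big(r_0I+\sum_{t\in F_2}\widehat\phi_t\widehat\phi_t^\top\Big)^{-1},
\qquad \widehat\phi_t=\big(x_t,\;p(x_t;\widehat\theta^{\,r})\,x_t\big).
\]
End the stage if $r^2\ge T\widehat N_r$.
\item \emph{Stage 2.} Post $p(x_t;\widehat\theta^{\,r})$ for $\lceil r^2/r_0\rceil$ rounds. Refit on these rounds together with $F_2$.
\item \emph{Stage 3.} Post the greedy price of the new estimate.
\end{itemize}

\section{Theoretical guarantees}\label{sec:main}

\subsection{Assumptions}

We use the three assumptions of \cite{CDFW}, with their constants merged into one number $\kappa\ge2$.

\begin{assumption}[Features]\label{a1}
$\|x\|_{\psi_2}\le\kappa$ and $\E[xx^\top]\succeq I/\kappa$.
\end{assumption}

\begin{assumption}[Parameters]\label{a2}
On the support of $\mu$, both $x^\top\alpha$ and $-x^\top\beta$ lie in $[1/\kappa,\kappa]$, and $p^\star(x)\in[\ell+1/\kappa,u-1/\kappa]$.
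\end{assumption}

\begin{assumption}[Diversity]\label{a3}
$\E(x^\top Ax)^2\ge\|A\|_F^2/\kappa$ for every symmetric $A$ of rank at most $4$. Moreover, $\|\alpha\|,\|\beta\|\ge1/\kappa$ and $|\alpha^\top\beta|\le(1-1/\kappa)\|\alpha\|\|\beta\|$.
\end{assumption}

Let $S^\star$ be the second-moment matrix of $(x,p^\star(x)x)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{2d}$. Its kernel contains $(\alpha,2\beta)$, so $\lambda_{2d}=0$. The degenerate dimension is
\[
\dd(s)=\sum_{k=1}^{2d}\min\{s/\lambda_k,1\},\qquad 0<s\le1 .
\]
Our $s$ is the squared perturbation size $\eta^2$ of \cite{CDFW}.

A \emph{profile} is a nondecreasing function $N:(0,1]\to[1,d]$ such that $N(1)=d$ and $N(s)/s$ is nonincreasing. Every profile is continuous and satisfies
\begin{equation}\label{eq:profile}
N(s)\ge N(\gamma)\min\{1,s/\gamma\}\quad\text{for all }s,\gamma\in(0,1].
\end{equation}
In particular, $N(s)\ge ds$. Let $\M(N)$ be the class of markets that satisfy Assumptions~\ref{a1} and~\ref{a2} and have $\dd\le\kappa N$ on $(0,1]$. Profiles cover all possible spectra: under Assumptions~\ref{a1} and~\ref{a2} we have $\dd(1)\asymp d$, so $\max\{1,d\,\dd(s)/\dd(1)\}$ is a profile of the same order as $\dd$.

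\subsection{Minimax regret for every spectrum}

\subsubsection{Iterated critical inequality}

Given a regret budget $R\ge d$, define
\begin{equation}\label{eq:iter}
s_1=1,\qquad s_{m+1}=N(s_m)/R .
\end{equation}
The number $s_m$ should be read as the squared pricing error in stage $m$. Within budget, that stage can last $R/s_m$ rounds. It then leaves an information matrix of order $(R/s_m)S^\star+RI$, whose inverse has trace of order $\dd(s_m)/R$. The last stage reaches the horizon if
\begin{equation}\label{eq:ICI}
T\,s_M(R)\le R .
\end{equation}
We call \eqref{eq:ICI} the \emph{iterated critical inequality}, and denote its smallest solution $R\ge d$ by $\rho_M=\rho_M(N)$.

The quantity $s_m(R)$ is nonincreasing in $m$ and in $R$, continuous in $R$, and equal to $1$ at $R=d$. Hence \eqref{eq:ICI} is an equality at $\rho_M$. Since $N(s)\ge\max\{1,ds\}$,
\begin{equation}\label{eq:rholow}
\max\{\sqrt T,\;d(T/d)^{1/M}\}\le\rho_M\le\rho_2=\sqrt{dT}.
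\end{equation}

\subsubsection{Main theorem}

\begin{theorem}[Minimax regret with $M$ stages]\label{thm:main}
Let $N$ be any profile.
\begin{enumerate}
\item[(a)] Algorithm 1 with $R_m=\rho_M$ and $n_m=\rho_M/s_m(\rho_M)$ satisfies $\E\Reg(T)\le CM\rho_M$ on $\M(N)$.
\item[(b)] There are constants $c_M,C_M$, depending only on $M$, such that
\[
\Reg_M^\star(\M(N))\ge c_M\,\rho_M
\]
whenever $\kappa\ge C_M$, $d\ge2M$ and $\rho_M\ge C_Md\log T$.
\item[(c)] For policies with a fixed schedule, (b) holds for all $d\ge6$ with absolute constants in place of $c_M$ and $C_M$.
\end{enumerate}
\end{theorem}

By \eqref{eq:rholow}, the last condition in (b) holds as soon as $T\ge d(C_M\log T)^M$.

\paragraph{Comparison to Chai et al.}
For $M=3$, the critical value solves $\rho_3^2=TN(d/\rho_3)$. With $\eta^2=d/\rho_3$, this reads
\[
\eta^4N(\eta^2)=d^2/T,\qquad \rho_3=\sqrt{N(\eta^2)\,T}.
\]
The critical inequality of \cite{CDFW} is $\eta^4\dd(\eta^2)\gtrsim d^2\log^2T/T$, and their regret bound under ideal tuning is $\sqrt{\dd(\eta^2)T}\log T$. So for every profile, their bound is minimax optimal among three-stage policies up to logarithms, and part (a) removes the logarithms.

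More stages can give polynomial gains. For $N(s)=\max\{1,ds^a\}$ with $0\le a\le1$, solving \eqref{eq:iter} gives
\[
\rho_M=\max\big\{\sqrt T,\;d\,(T/d)^{1/(1+e_M)}\big\},\qquad e_M=1+a+\dots+a^{M-2}.
\]

\paragraph{Idea of the lower bound.}
Each stage needs uncertainty at its own scale. The usual treatment of adaptive schedules \cite{GHRZ} takes one prior per scale and compares the priors in total variation. Here a high-dimensional perturbation can be detected long before it can be estimated, so that comparison is too weak. Superposing the perturbations also fails, since a coarse one makes the optimal price vary and thereby lifts the small eigenvalues needed at finer scales. We place the scales on disjoint customer segments of one market. A single Gaussian prior then works against all schedules.

\subsection{Adapting to an unknown degenerate dimension}

Algorithm 1 is tuned with the profile. For $M=2$ this is harmless, as $\rho_2=\sqrt{dT}$ for every $N$. The next result covers every larger $M$.

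\begin{theorem}[Adaptation stops at three stages]\label{thm:adapt}\leavevmode
\begin{enumerate}
\item[(a)] Let $T\ge d\log^3T$. For every profile $N$, Algorithm 2 satisfies $\E\Reg(T)\le C\rho_3(N)\log T$ on $\M(N)$.
\item[(b)] Let $M\ge4$ and $\epsilon_M=4^{2-M}/(2M+2)$. If $\kappa,d\ge C_M$ and $T=d^4$, there are two profiles $N^+,N^-$ such that every $M$-stage policy satisfies
\[
\max_{N\in\{N^+,N^-\}}\ \frac{\sup_{\M(N)}\E\Reg(T)}{\rho_M(N)}\ \ge\ c_M\,d^{\epsilon_M}.
\]
\end{enumerate}
\end{theorem}

The reason for the change is as follows. A burn-in of length $r$ reveals $\dd$ down to a scale of about $d/r$, and $\rho_3$ depends only on the scale $d/\rho_3$. The seller can therefore tell when to stop. For $M\ge4$, the right burn-in length can depend on eigenvalues far below $\sqrt d/r$, which the burn-in data cannot resolve.

\subsection{The horizon needed for dimension-free regret}

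Let $\M_0$ be the class of markets satisfying Assumptions~\ref{a1}--\ref{a3}. On this class $\lambda_{2d-1}\ge c$ by Lemma 1 of \cite{CDFW}, which corresponds to the profile $\max\{1,ds\}$. Here we can also determine the dependence on $M$.

\begin{theorem}[Sharp rate under diversity]\label{thm:diverse}
Let $\kappa$ exceed an absolute constant, and let $\epsilon>0$, $d\ge4$ and $T\ge8d^{1+\epsilon}$. With $\bar M=\min\{M,\log(T/d)\}$,
\[
\Reg_M^\star(\M_0)\asymp\sqrt T+\bar M\,d\,(T/d)^{1/\bar M},
\]
where the constants depend only on $\kappa$ and $\epsilon$.
\end{theorem}

For fixed $M\ge3$, the regret is thus $O(\sqrt T)$ if and only if $T\gtrsim d^{2+2/(M-2)}$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc}
Stages & $2$ & $3$ & $4$ & $5$\\\hline
Regret & $\sqrt{dT}$ & $\sqrt T+d^{2/3}T^{1/3}$ & $\sqrt T+d^{3/4}T^{1/4}$ & $\sqrt T+d^{4/5}T^{1/5}$\\
Dimension-free from & never & $d^4$ & $d^3$ & $d^{8/3}$
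\end{tabular}
\end{center}

The lower bounds so far take the worst case over $\mu$ as well as $\theta$, as do the guarantees for LetC. The necessity of $d^4$ does not depend on this.

\begin{theorem}[Known feature distribution]\label{thm:known}
Let $\kappa$ exceed an absolute constant and let $d\ge8$. There is a law $\nu$ with independent bounded coordinates such that, for all $T\le d^4$,
\[
\Reg_3^\star\big(\{(\mu,\theta)\in\M_0:\mu=\nu\}\big)\ge c\sqrt T\,\min\big\{T^{1/14},\,(d^4/T)^{1/10}\big\}.
\]
\end{theorem}

\section{Conclusion}\label{sec:con}

The critical inequality and the threshold $d^4$ of \cite{CDFW} are the limits of three-stage pricing. Further stages iterate the inequality and can lower the regret, but their full benefit requires knowledge of the spectrum.

Three questions remain. For general profiles, we have not determined the dependence on $M$: a factor $M$ separates parts (a) and (c) of Theorem~\ref{thm:main}, and part (b) needs $\kappa$ to grow with $M$. The exponent $\epsilon_M$ is not optimized. Finally, we do not know whether the logarithm in Theorem~\ref{thm:adapt}(a) is necessary.

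\appendix

\section{Proof of the upper bounds}

\subsection{Overview and key lemmas}

Write $\err(\widehat\theta)=\min\{1,\|\widehat\theta-\theta\|^2\}$, and let $S(\widehat\theta)$ be the second-moment matrix of $(x,p(x;\widehat\theta)x)$. Prices are bounded, so all regressors have $\psi_2$-norm at most $C$, and each round has regret at most $C$.

The second-moment matrix of a burn-in regressor is the Kronecker product of a fixed positive definite $2\times2$ matrix with $\E[xx^\top]$. By Lemma~\ref{lem:conc}(b), there is a constant $c_0\in(0,1]$ such that the Gram matrix $G$ of $r\ge Cd$ burn-in rounds satisfies
\begin{equation}\label{eq:gram}
\P(G\succeq c_0rI)\ge1-2e^{-cr}.
\end{equation}
The next three lemmas are proved in Section~\ref{sec:upperlemmas}, under Assumptions~\ref{a1} and~\ref{a2}.

\begin{lemma}[Pricing accuracy]\label{lem:price}
For every fixed $\widehat\theta$, a round priced at $p(x;\widehat\theta)$ has expected regret at most $C\err(\widehat\theta)$. Moreover,
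\[
S^\star\preceq2S(\widehat\theta)+C\err(\widehat\theta)I,\qquad
S(\widehat\theta)\preceq2S^\star+C\err(\widehat\theta)I .
\]
\end{lemma}

\begin{lemma}[One refit]\label{lem:refit}
Fix $\widehat\theta$, $r\ge Cd$ and an integer $0\le n\le2r^2$. Let $\widehat\theta'$ be the OLS fit on two independent samples: one with fixed regressors whose Gram matrix is at least $c_0rI$, and one of $n$ rounds priced at $p(x;\widehat\theta)$. Then
\[
\E\|\widehat\theta'-\theta\|^2\le C\Big(1+\frac{n\err(\widehat\theta)}{r}\Big)\Tr(rI+nS^\star)^{-1}.
\]
\end{lemma}

\begin{lemma}[Regret of a schedule]\label{lem:schedule}
Put $n_1=0$. Suppose that $R_1\ge d$ and, for some constant $A\ge1$,
\begin{equation}\label{eq:schedule}
n_{m+1}\Tr(R_mI+n_mS^\star)^{-1}\le AR_m\qquad(1\le m<M).
\end{equation}
Then Algorithm 1 satisfies $\E\Reg(T)\le C\sum_{m<M}R_m$. Here $K$ and $C$ depend on $A$ but not on $M$.
\end{lemma}

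\subsection{Proof of Theorem~\ref{thm:main}(a) and of the upper bound in Theorem~\ref{thm:diverse}}

For Theorem~\ref{thm:main}(a), write $\rho=\rho_M$. The left side of \eqref{eq:schedule} is $n_2\cdot2d/\rho=2\rho$ for $m=1$. For $m\ge2$ it equals
\[
\frac{n_{m+1}}{\rho}\sum_k\frac{s_m}{s_m+\lambda_k}\le\frac{\dd(s_m)}{s_{m+1}}\le\frac{\kappa N(s_m)}{s_{m+1}}=\kappa\rho .
\]
Lemma~\ref{lem:schedule} gives the claim.

For Theorem~\ref{thm:diverse}, use $M'=\min\{M,\lceil\log(T/d)\rceil\}\le\frac32\bar M$ stages, with
\[
q=(T/d)^{1/M'}\ge e^{2/3},\qquad n_m=dq^m\ \ (m\ge2),\qquad R_m=dq+\sqrt{n_{m+1}}.
\]
For $m=1$, the left side of \eqref{eq:schedule} is at most $2dq$. For $m\ge2$, since $\lambda_{2d-1}\ge c$, it is at most $n_{m+1}(1/R_m+Cd/n_m)\le CR_m$. Finally, $\sum_mR_m\le M'dq+C\sqrt T$ by summing a geometric series, and $q\le(T/d)^{1/\bar M}$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}(a)}

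Draw the two folds in advance as independent infinite streams, and use further independent draws for Stages 2 and 3. Let $\mathcal E$ be the event that the following hold at every checkpoint $r\le T$:
\begin{enumerate}
\item[(i)] the first $r$ regressors of each fold have Gram matrix at least $c_0rI$;
\item[(ii)] $\|\widehat\theta^{\,r}-\theta\|^2\le r_0/r$;
\item[(iii)] $\frac12Q_r\preceq r_0I+\sum\widehat\phi_t\widehat\phi_t^\top\preceq\frac32Q_r$, where $Q_r=r_0I+rS(\widehat\theta^{\,r})$.
\end{enumerate}

\paragraph{Step 1: $\P(\mathcal E^c)\le C/T$.}
Item (i) follows from \eqref{eq:gram}. Given regressors satisfying (i), the vector $\sqrt r(\widehat\theta^{\,r}-\theta)$ has $\psi_2$-norm at most $C$. By Lemma~\ref{lem:conc}(a), item (ii) then fails with probability at most $2e^{-cr_0}$.

For (iii), condition on $F_1$ and replace $\widehat\phi_t$ by zero when $\|\widehat\phi_t\|^2>Cd\log T$. By Lemma~\ref{lem:conc}(a), each replacement has probability at most $T^{-4}$. By Cauchy--Schwarz, the replacements change the mean of the sum by at most $CrT^{-2}\le r_0/4$ in norm. The truncated vectors $Q_r^{-1/2}\widehat\phi_t$ have squared norm at most $C/(K\log T)$, and their second moments sum to at most $I$. Lemma~\ref{lem:bern} now gives (iii) with failure probability $CT^{-3}$ when $K$ is large. A union bound over the checkpoints completes this step.

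\paragraph{Step 2: Length of Stage 1.}
On $\mathcal E$, item (ii) and Lemma~\ref{lem:price} show that $Q_r$ and $r_0I+rS^\star$ are within constant factors in the semidefinite order. Hence
\begin{equation}\label{eq:Nhat}
\widehat N_r\asymp\dd(r_0/r).
\end{equation}
Write $\rho=\rho_3(N)$. For a checkpoint $r\ge\rho$,
\[
\dd(r_0/r)\le\frac{r_0}{d}\,\dd(d/\rho)\le\frac{\kappa r_0}{d}\cdot\frac{\rho^2}{T}.
\]
So the test succeeds at every checkpoint $r\ge C\rho\log T$. Also $r_0\le C\rho\log T$, because $\rho\ge d\log T$ by \eqref{eq:rholow}. On $\mathcal E$, Stage 1 therefore lasts at most $C\rho\log T$ rounds, whether the test or the horizon ends it.

\paragraph{Step 3: Regret of Stages 2 and 3.}
Condition on the stream $F_1$ and on the regressors of the stream $F_2$. These determine $\mathcal E$ and the final checkpoint $r$, and they are independent of the noise in $F_2$. Suppose that $\mathcal E$ holds and the test succeeded at $r$. By (ii) and Lemma~\ref{lem:price}, Stage 2 has expected regret at most $C\lceil r^2/r_0\rceil r_0/r\le Cr$. By Lemma~\ref{lem:refit}, \eqref{eq:Nhat} and the test, the new estimate has mean squared error at most
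\[
C\Tr\Big(rI+\frac{r^2}{r_0}S^\star\Big)^{-1}\le\frac{C\dd(r_0/r)}{r}\le\frac{C\widehat N_r}{r}\le\frac{Cr}{T}.
\]
Thus Stage 3 also costs at most $Cr$. The event $\mathcal E^c$ contributes at most $C$ to the expected regret. \qed

\subsection{Proof of the key lemmas}\label{sec:upperlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
On the support of $\mu$,
\[
|p(x;\widehat\theta)-p^\star(x)|\le C\big\{|x^\top(\widehat\alpha-\alpha)|+|x^\top(\widehat\beta-\beta)|\big\}.
\]
If $|x^\top(\widehat\beta-\beta)|\le1/(2\kappa)$, this follows by subtracting the two ratios, since projection only reduces the error. Otherwise it holds because the left side is at most $u-\ell$. Together with Assumption~\ref{a1} and the bound $u-\ell$, it yields
\[
\big[\E\{p(x;\widehat\theta)-p^\star(x)\}^4\big]^{1/2}\le C\err(\widehat\theta).
\]
This gives the regret bound. For the matrix bounds, take expectations in
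\[
(a^\top x+p\,b^\top x)^2\le2(a^\top x+p'\,b^\top x)^2+2(p-p')^2(b^\top x)^2
\]
and apply Cauchy--Schwarz to the last term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refit}]
Let $\phi_1,\dots,\phi_n$ be the regressors of the greedy rounds. All regressors are independent of the noise, so
\[
\E\|\widehat\theta'-\theta\|^2\le\frac{\sigma^2}{c_0}\,\E\Tr\Big(rI+\sum_i\phi_i\phi_i^\top\Big)^{-1}.
\]
We bound the inverse by rank-one updates, in the spirit of \cite{MR}. Put $\bar S=\E[\phi_1\phi_1^\top/(1+\|\phi_1\|^2/r)]$. For a fixed matrix $Q\succeq rI$,
\[
\E(Q+\phi_1\phi_1^\top)^{-1}
=Q^{-1}-\E\frac{Q^{-1}\phi_1\phi_1^\top Q^{-1}}{1+\phi_1^\top Q^{-1}\phi_1}
\preceq Q^{-1}-Q^{-1}\bar SQ^{-1}\preceq(Q+\bar S)^{-1}.
\]
The last step uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. Replacing the summands one at a time gives
\[
\E\Big(rI+\sum_i\phi_i\phi_i^\top\Big)^{-1}\preceq(rI+n\bar S)^{-1}.
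\]
Split according to whether $\|\phi_1\|^2\le r$. Lemma~\ref{lem:conc}(a) and Cauchy--Schwarz give $S(\widehat\theta)\preceq2\bar S+Ce^{-cr}I$. Since $ne^{-cr}\le C$, Lemma~\ref{lem:price} implies
\[
rI+nS^\star\preceq C\big(1+n\err(\widehat\theta)/r\big)(rI+n\bar S).
\]
Invert this inequality and take traces.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Regret is nonnegative in every round, so we may run the whole schedule without halting. As $S^\star$ is singular, \eqref{eq:schedule} implies $n_{m+1}\le AR_m^2$. For large $K$ we therefore have $r_m\ge Cd$ and $\lceil n_m\rceil\le2r_m^2$.

Set $E_0=0$ and $E_m=n_{m+1}\E\err(\widehat\theta_m)/R_m$. The fold $F_m$ is independent of $\widehat\theta_{m-1}$. Condition on $\widehat\theta_{m-1}$, apply \eqref{eq:gram} and Lemma~\ref{lem:refit}, and use \eqref{eq:schedule} and $R_{m-1}\le R_m$. This gives
\[
E_m\le2AR_me^{-cr_m}+CA\big(1+2E_{m-1}/K\big)\le C_1\big(1+E_{m-1}/K\big),
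\]
where $C_1$ does not depend on $K$. For $K\ge2C_1$, induction yields $E_m\le2C_1$. By Lemma~\ref{lem:price}, stage $m+1$ costs at most $CR_m$ in expectation. So does the fold $F_m$.
\end{proof}

\section{Proof of the lower bounds}

\subsection{The hard markets and key lemmas}

\paragraph{Features:}
Fix a number $L\ge1$ of customer segments. Each coordinate $k\in\{1,\dots,d-2\}$ has a segment $j(k)\in\{1,\dots,L\}$ and a \emph{level} $\gamma(k)\in(0,1]$. Let $J$ be uniform on $\{1,\dots,L\}$. Let $z,g_1,\dots,g_{d-2}$ each be the average of two Rademacher signs, with $J$ and all the signs independent. Define $\nu$ as the law of $x=(1,y)$, where $y=(y_0,\dots,y_{d-2})$ is given by
\[
y_0=z,\qquad
y_k=g_k\,\mathbf 1\{J=j(k)\}\big(\mathbf 1\{z=0\}+\sqrt{\gamma(k)}\,\mathbf 1\{z\ne0\}\big).
\]
Under $\nu$ we have $\|x\|_{\psi_2}\le C$, by Hoeffding's inequality given $(z,J)$. The matrix $\E_\nu[xx^\top]$ is diagonal, with entries at least $1/(4L)$.

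\paragraph{Parameters:}
For $w=(w_0,\dots,w_{d-2})$, let $\theta_w$ have $\alpha=(8,\,1+4w_0,\,4w_1,\dots,4w_{d-2})$ and $\beta=-(1,w)$. With $h=w^\top y$, the mean demand and the marginal revenue $\zeta$ at price $p$ are
\begin{equation}\label{eq:hard}
8+z-p+(4-p)h,\qquad \zeta=8+z-2p+(4-2p)h .
\end{equation}
The price $4$ reveals nothing about $w$, and it is nearly optimal when $z=0$. When $z\neq0$ the optimal price is informative, but $y_k^2\le\gamma(k)$.

To enforce Assumption~\ref{a2} we delete a rare set of contexts. For a small absolute constant $c_1$, let
\[
\W=\Big\{w:\ |w_0|\le\tfrac1{20},\ \sum_{k\ge1}w_k^2\le\frac{c_1}{\log T}\Big\},\qquad
\mu_w=\nu\big(\,\cdot\mid |h|\le\tfrac1{10}\big).
\]
Hoeffding's inequality gives, for $w\in\W$,
\begin{equation}\label{eq:rare}
\P_\nu\big(|h|>\tfrac1{10}\mid z,J\big)\le2T^{-1/(800c_1)}\le10^{-3}/T .
\end{equation}
Write $\omega_j=\sum_{k\ge1:\,j(k)=j}w_k^2$.

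\begin{lemma}[Validity and spectrum]\label{lem:valid}
For $w\in\W$, the market $(\mu_w,\theta_w)$ satisfies Assumptions~\ref{a1} and~\ref{a2} with $\kappa=CL$, and
\begin{equation}\label{eq:spec}
\dd(s)\le4+CL\Big[ds+\sum_{k\ge1}\min\Big\{1,\frac{s}{\gamma(k)+\omega_{j(k)}}\Big\}\Big].
\end{equation}
If $L=1$ and all levels equal $1$, it also satisfies Assumption~\ref{a3} with $\kappa=C$.
\end{lemma}

\paragraph{A Gaussian experiment:}
A prior on $w$ is \emph{admissible} if its coordinates are independent centered Gaussians, possibly of variance zero, with
\[
\Var(w_0)=10^{-4},\qquad \sum_{k\ge1}\Var(w_k)\le\frac{c_1}{100\log T}.
\]
Markov's inequality then gives $\P(w\in\W)\ge0.95$.

In the \emph{Gaussian experiment}, we draw $w$ from such a prior and run a given $M$-stage policy with parameter $\theta_w$ and contexts from the unconditioned law $\nu$. Unless stated otherwise, probabilities below refer to this experiment. For a set $\mathcal T$ of rounds, put $\Lambda(\mathcal T)=\sum_{t\in\mathcal T}\zeta_t^2$. Let $\Lambda$ be the sum over all $T$ rounds.

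\begin{lemma}[Transfer]\label{lem:transfer}
If $\W'\subseteq\W$ and $\P(w\in\W',\ \Lambda\ge V)\ge1/10$, then $\E\Reg(T)\ge V/50$ in the market $(\mu_w,\theta_w)$ for some $w\in\W'$.
\end{lemma}

In the next two lemmas, $B\subseteq\{0,\dots,d-2\}$ is a nonempty set of coordinates with common prior variance $1/P$. Define
\[
\mathcal I_B(t)=P+\max_{k\in B}\sum_{i\le t}(4-p_i)^2y_{i,k}^2 .
\]
Since $|4-p_i|\le1$ and $|y_{i,k}|\le1$, we always have $\mathcal I_B(t)\le P+t$.

\begin{lemma}[Loss forced by the posterior]\label{lem:post}
Fix a stage $m$, a number $\delta\in(0,1)$, and a deterministic set $\mathcal T$ of at least $CL^2|B|$ rounds. Outside an event of probability $(e\delta)^{|B|/2}+2e^{-c|\mathcal T|/L^2}$,
\[
\tau_m\ge\max\mathcal T\quad\Longrightarrow\quad
\Lambda(\mathcal T)\ge\frac{\delta\,|\mathcal T|\,|B|}{2L\,\mathcal I_B(\tau_{m-1})}.
\]
\end{lemma}

\begin{lemma}[Cost of a long stage]\label{lem:stage}
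Fix a stage $m$ and numbers $t>0$ and $CL^3|B|\le t'\le T$. Outside an event of probability $1/(10L)$, the inequalities $\tau_{m-1}<t$ and $\tau_m\ge t'$ imply the following.
\begin{enumerate}
\item[(i)] $\Lambda\ge c_L\,t'|B|/(P+t)$.
\item[(ii)] $\Lambda\ge c_L\min\{P,\ t'|B|/P\}$, provided that $B$ is the set of all coordinates of positive variance in one segment, their levels are at most $P/t$, and $t|B|\le P^2$.
\end{enumerate}
\end{lemma}

Taking $m=1$, $B=\{0\}$ and $t=1$ in (i) shows that, for $CL^3\le t'\le T$ and outside an event of probability $1/(10L)$,
\begin{equation}\label{eq:first}
\tau_1\ge t'\quad\Longrightarrow\quad\Lambda\ge c_L\,t' .
\end{equation}
The four lemmas are proved in Section~\ref{sec:lowerlemmas}.

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{sec:mainlower}

Write $\rho=\rho_M$, $s_m=s_m(\rho)$ and $t_m=\rho/s_m$. Then
\[
\rho=t_1\le\dots\le t_M=T,\qquad t_{j+1}N(s_j)=\rho^2 .
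\]

\paragraph{Step 1: Construction.}
Take $L=M-1$. Segment $j$ receives a block $B_j$ of coordinates of level $s_j$. For $j\ge2$, let $|B_j|=\lceil N(s_j)/(2L)\rceil$, and put the remaining coordinates in $B_1$. Since $d\ge2L+2$, we have $|B_1|\ge d-2-(L-1)(d/(2L)+1)\ge d/(2L)$. Hence, for every $j$,
\[
N(s_j)/(2L)\le|B_j|\le N(s_j).
\]
By \eqref{eq:profile} and \eqref{eq:spec}, $\dd\le CL^2N$ for all $w\in\W$. These markets thus lie in $\M(N)$. Give every $w_k$ with $k\ge1$ variance $1/\rho$. The prior is admissible because $\rho\ge C_Md\log T$. The same condition gives $t_m\ge CL^3d$ for all $m$.

\paragraph{Step 2: Some stage is too long.}
For stage $1$, apply \eqref{eq:first} with $t'=t_1$. For stage $j+1$, apply Lemma~\ref{lem:stage}(ii) with $B=B_j$, $P=\rho$, $t=t_j$ and $t'=t_{j+1}$. Its conditions hold because $s_j=\rho/t_j$ and $t_j|B_j|\le t_{j+1}N(s_j)=\rho^2$. Its conclusion is $\Lambda\ge c_L\rho$, because $t_{j+1}|B_j|/\rho\ge\rho/(2L)$.

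The exceptional events have total probability at most $(L+1)/(10L)\le1/5$. Since $\tau_M=t_M$, there is always a first $m$ with $\tau_m\ge t_m$. Either $m=1$ or $\tau_{m-1}<t_{m-1}$, so the implication for that stage applies. Therefore $\P(w\in\W,\ \Lambda\ge c_L\rho)\ge3/4$, and Lemma~\ref{lem:transfer} proves (b).

\paragraph{Step 3: Fixed schedules.}
Now the first $m$ with $\tau_m\ge t_m$ is deterministic. Repeat Step 1 with $L=2$ and the two levels $1$ and $s_{\max\{m-1,1\}}$. Apply \eqref{eq:first} if $m=1$, and apply Lemma~\ref{lem:stage}(ii) to stage $m$ and the second block otherwise. All constants are absolute. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}(b)}

Throughout, $d$ is large in terms of $M$. Define
\[
d_j=d^{\,4^{1-j}}\ \ (1\le j<M),\qquad d_M=1,\qquad b=\sqrt{d_{M-1}},\qquad a=b^{1/(M+1)}=d^{\epsilon_M},
\]
\[
R=bd^2,\qquad t_1=ad^2,\qquad t_2=Rt_1/d,\qquad t_{j+1}=R^2/d_j\ \ (2\le j<M).
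\]
Then $t_1\le\dots\le t_M=d^4=T$. Put $\gamma_1=1$ and $\gamma_j=R/t_j$ for $2\le j\le M$. Explicitly, $\gamma_2=d_1/(ad^2)$ and $\gamma_{j+1}=d_j/R$ for $j\ge2$. In both cases $\gamma_{j+1}\ge d_j/R$. Let
\[
N^-(s)=\max\Big\{1,\ \max_{1\le j<M}d_j\min\{1,s/\gamma_j\}\Big\}.
\]
Define $N^+$ in the same way, with $\gamma_{M-1}$ replaced by the larger number $\gamma_*=d^{-5/3}$. Both functions are profiles.

\paragraph{Step 1: $\rho_M(N^+)\le t_1/a$ and $\rho_M(N^-)\le R/a$.}
Let $2\le j<M$ and $s\le d_{j-1}/d^2$. The terms of $N^\pm(s)$ with index $i<j$ are at most $1$. Indeed, for $i=1$ we have $ds\le1$. For $i\ge2$ we have $d_is/\gamma_i\le bd_i^2/d_{i-1}=b/d_i^2\le1$. Consequently,
\begin{equation}\label{eq:Npm}
N^\pm(s)\le\max\big\{d_j\min\{1,s/\gamma_j\},\ d_{j+1}\big\}\le d_j .
\end{equation}
By induction, for either profile and any budget of at least $d^2$, the iterates satisfy $s_j\le d_{j-1}/d^2$ for $2\le j<M$.

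For $N^+$, take the budget $t_1/a=d^2$. Because $M\ge4$,
\[
d_{M-1}s_{M-1}/\gamma_*\le d_{M-1}d_{M-2}\,d^{-1/3}\le d^{1/16+1/4-1/3}\le1 .
\]
So $N^+(s_{M-1})=1$ and $Ts_M=d^2$, which is \eqref{eq:ICI}.

For $N^-$, take the budget $R/a=a^Md^2$. We claim that $s_j\le\gamma_ja^{j-1-M}$ for $2\le j\le M$. For $j=2$ this is an equality. Suppose it holds for some $j<M$. Since $d_ja^{j-1-M}\ge d_j/b\ge\sqrt{d_j}\ge d_{j+1}$, inequality \eqref{eq:Npm} gives $N^-(s_j)\le d_ja^{j-1-M}$. Dividing by $R/a$ proves the claim for $j+1$. Finally, $Ts_M\le T\gamma_M/a=R/a$.

\paragraph{Step 2: Two priors.}
Take $L=M-1$ and the following blocks.
\begin{itemize}
\item For $2\le j<M$, the block $B_j$ lies in segment $j$. It has size $\lfloor d_j\rfloor$, level $\gamma_j$ and variance $1/R$.
\item A block $B_*$ lies in segment $M-1$. It has size $\lfloor d/3\rfloor$ and level $1$. Its variance is $\gamma_*/d$ under the prior $\P_+$ and zero under the prior $\P_-$.
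\item The remaining coordinates, at least $d/3$ of them, form $B_1$ in segment $1$. They have level $1$ and variance $1/t_1$.
\end{itemize}
Both priors are admissible, since the variances of $w_1,\dots,w_{d-2}$ sum to at most $1/d$. By \eqref{eq:spec}, every $w\in\W$ gives a market in $\M(N^-)$. If also $\omega_{M-1}\ge\gamma_*/6$, the market lies in $\M(N^+)$. By Chebyshev's inequality, this smaller set $\W^+$ has $\P_+(w\in\W^+)\ge0.9$.

\paragraph{Step 3: The first stage cannot distinguish the priors.}
Run the rule $\pi_1$ for $n=\lceil t_1\rceil$ rounds, ignoring $\tau_1$. The seed and the resulting data determine the event $\{\tau_1\ge t_1\}$. Condition on $U$, the contexts, and the coordinates of $w$ outside $B_*$. These have the same law under both priors, and they determine the prices.

By \eqref{eq:hard}, the $n$ demands are then Gaussian with the same mean under both priors. Their covariance is $I$ under $\P_-$ and $I+(\gamma_*/d)XX^\top$ under $\P_+$, where $X$ has rows $(4-p_t)y_{t,B_*}^\top$. We have $0\preceq X^\top X\preceq\sum_{t\le n}y_{t,B_*}y_{t,B_*}^\top$. The last matrix has diagonal entries at most $n$, and its off-diagonal entries have second moment at most $n$. Using $v-\log(1+v)\le v^2/2$ for $v\ge0$, the Kullback--Leibler divergence from $\P_+$ to $\P_-$ of these data is at most
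\[
\frac{\gamma_*^2}{4d^2}\,\E\|X^\top X\|_F^2\le\frac{\gamma_*^2}{4d^2}(dn^2+d^2n)\le2a^2d^{-1/3}.
\]
This tends to zero as $d\to\infty$. By Pinsker's inequality, the two probabilities of $\{\tau_1\ge t_1\}$ differ by at most $1/4$.

\paragraph{Step 4: Either choice of burn-in is costly.}
Suppose that $\P_+(\tau_1\ge t_1)\ge1/4$. By \eqref{eq:first},
\[
\P_+(w\in\W^+,\ \Lambda\ge c_Lt_1)\ge\tfrac14-\tfrac1{10}-\tfrac1{30}>\tfrac1{10}.
\]
Lemma~\ref{lem:transfer} and Step 1 give a market in $\M(N^+)$ with regret at least $c_Mt_1\ge c_Ma\rho_M(N^+)$.

Otherwise, $\P_-(\tau_1<t_1)\ge1/2$. Under $\P_-$, apply Lemma~\ref{lem:stage} to stage $j+1$ with $B=B_j$, $t=t_j$ and $t'=t_{j+1}$, for each $j<M$. For $j=1$, part (i) gives $\Lambda\ge c_Lt_2d/t_1=c_LR$. For $j\ge2$, part (ii) applies because $\gamma_j=R/t_j$ and $t_j|B_j|\le t_{j+1}d_j=R^2$. It also gives $\Lambda\ge c_LR$.

On $\{\tau_1<t_1\}$, the first $m$ with $\tau_m\ge t_m$ is at least $2$. Hence $\P_-(w\in\W,\ \Lambda\ge c_LR)\ge0.5-0.1-0.05$. Lemma~\ref{lem:transfer} gives a market in $\M(N^-)$ with regret at least $c_MR\ge c_Ma\rho_M(N^-)$. \qed

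\subsection{Proof of the lower bound in Theorem~\ref{thm:diverse}}\label{sec:diverselower}

Take $L=1$ and all levels equal to $1$. Constants may depend on $\epsilon$ from Step 2 on.

\paragraph{Step 1: The term $\sqrt T$.}
Let $(\alpha,\beta)=\theta_0$ and $\delta=T^{-1/4}/20$. Compare the market $(\nu,\theta_0)$ with the market that has the same $\nu$ and parameter $((1+\delta)\alpha,(1+2\delta)\beta)$. The first lies in $\M_0$ by Lemma~\ref{lem:valid}. So does the second, since rescaling preserves the angle between $\alpha$ and $\beta$ and its optimal prices lie in $[3.3,4.5]$.

The optimal prices in the two markets differ by at least $3\delta$ at every context. On every trajectory, the two regrets therefore sum to at least $9\delta^2T/2$. The mean demands differ by $\delta\zeta_t$, so the Kullback--Leibler divergence is $2\delta^2\E\Reg(T)$, computed in the first market. If that regret is at most $\sqrt T$, the total variation distance is at most $1/20$, and the two expected regrets sum to at least $c\sqrt T$. In either case, every policy has regret at least $c\sqrt T$ in one of the two markets.

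\paragraph{Step 2: Reductions.}
Put $q=(T/d)^{1/\bar M}\ge e$ and $V=\bar Mdq$. Then $V\le T$, because $q^{\bar M-1}\ge\bar M$. It remains to prove a lower bound $cV$. By Step 1 we may assume that $T$ is large, and hence that $T/d$ is large.

If $M=2$, the construction of Section~\ref{sec:mainlower} has $L=1$ and level $1$, so its markets lie in $\M_0$. Its condition $\sqrt{dT}\ge Cd\log T$ holds, and it gives $c\sqrt{dT}$. If $M\ge3$ and $T\ge d^4$, then $V\le3d(T/d)^{1/3}\le3\sqrt T$, since $m\mapsto m(T/d)^{1/m}$ decreases on $(0,\log(T/d)]$. We may thus assume that $T<d^4$, that $d$ is large, and that $M\le T$.

\paragraph{Step 3: Summing over stages.}
Let $n=\lceil Cd\log T\rceil$, and give all coordinates in $B=\{1,\dots,d-2\}$ variance $1/n$. This prior is admissible. Apply Lemma~\ref{lem:post} with $\delta=e^{-3}$ to every stage and every window $\mathcal T_i=\{(i-1)n+1,\dots,in\}$ with $in\le T$. The total failure probability is at most $T^2(e^{-(d-2)}+2e^{-cn})\le0.1$.

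Put $i_m=\lfloor\tau_m/n\rfloor$. If $i_{m-1}<i\le i_m$, then $\tau_m\ge\max\mathcal T_i$ and $\mathcal I_B(\tau_{m-1})\le n(i_{m-1}+2)$. Summing over windows and applying the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\Lambda\ge cd\sum_{m=2}^M\Big(\frac{i_m+2}{i_{m-1}+2}-1\Big)\ge cd(M-1)\big(Y^{1/(M-1)}-1\big),\qquad Y=\frac{T}{\tau_1+2n}.
\end{equation}
By \eqref{eq:first}, outside a further event of probability $0.1$, $\tau_1\ge V$ implies $\Lambda\ge cV$. Suppose instead that $\tau_1<V$. Since $n\le Cd\log(T/d)=Cd\bar M\log q\le CV$, there is a constant $A\ge1$ with $Y\ge q^{\bar M-1}/(A\bar M)$.

If $\bar M<M$, then $q=e$, and \eqref{eq:amgm} gives $\Lambda\ge cd\log Y\ge cd\bar M$, because $\bar M=\log(T/d)$ is large.

If $\bar M=M$, then $Y^{1/(M-1)}\ge q/(AM)^{1/(M-1)}\ge q/(2A)$. Moreover, $Y^{1/(M-1)}\ge2$. This is clear for $q\ge4A$. For $q<4A$, the number $M=\log(T/d)/\log q$ is large, so $(AM)^{1/(M-1)}\le e/2$. Thus \eqref{eq:amgm} gives $\Lambda\ge cdMq$.

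In all cases, $\P(w\in\W,\ \Lambda\ge cV)\ge3/4$. Lemma~\ref{lem:transfer} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:known}}

Let $\nu$ have $L=1$ and all levels equal to $1$. The claimed bound is $cR$, where $R=\min\{T^{4/7},(dT)^{2/5}\}$. Note that $T^{2/5}\le R\le d^2$. By Step 1 of Section~\ref{sec:diverselower}, we may assume that $T$ is large.

Choose disjoint sets $B_1,B_2\subseteq\{1,\dots,d-2\}$ with
\[
|B_1|=\lceil\sqrt R/4\rceil,\qquad |B_2|=\lceil\min\{d,R^{3/4}\}/4\rceil .
\]
They fit because $d\ge8$. Give them variances $1/(C_2R)$ and $1/(C_2R^{3/2})$, for a large constant $C_2$. Give the other coordinates $k\ge1$ variance zero. The variances sum to at most $2R^{-1/2}$, so the prior is admissible. Also $\E\sum_{k\ge1}|w_k|\le2/\sqrt{C_2}$. With probability at least $0.9$, therefore, $w\in\W$ and $\sum_{k\ge0}|w_k|\le1/10$. For such $w$ we have $\mu_w=\nu$.

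Take $t_1=R$, $t_2=R^{3/2}$ and $t_3=T$. Apply \eqref{eq:first} to stage $1$. Apply Lemma~\ref{lem:stage}(i) to stage $2$ with $B_1$, and to stage $3$ with $B_2$. Depending on the first $m$ with $\tau_m\ge t_m$, we find that $\Lambda$ is at least a constant times
\[
R,\qquad \frac{R^{3/2}\sqrt R}{R},\qquad\text{or}\qquad\frac{T\min\{d,R^{3/4}\}}{R^{3/2}} .
\]
Each of these is at least $R$, and the exceptional events have total probability at most $0.3$. Now apply Lemma~\ref{lem:transfer}. \qed

\subsection{Proof of the key lemmas}\label{sec:lowerlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $f$ be a polynomial of degree at most two in $x$. Given $(z,J)$, it has degree at most two in independent signs. Lemma~\ref{lem:bonami}, Cauchy--Schwarz and \eqref{eq:rare} give $\E_\nu[f^2\mathbf 1\{|h|>1/10\}]\le9\sqrt{10^{-3}}\,\E_\nu f^2$. Hence
\begin{equation}\label{eq:compare}
\E_{\mu_w}f^2\ge\tfrac12\E_\nu f^2 .
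\end{equation}
Together with $\mu_w\le2\nu$, this proves Assumption~\ref{a1}. On the support of $\mu_w$,
\[
x^\top\alpha\in[6.6,9.4],\qquad -x^\top\beta\in[0.9,1.1],\qquad p^\star(x)=2+\frac{4+z}{2(1+h)}\in[3.3,4.8],
\]
which proves Assumption~\ref{a2}.

We next record a variance identity. If $g$ is a vector of independent copies of $g_1$, then the variables $g_k$, $g_k^2-\frac12$ and $g_kg_l$ with $k<l$ are orthogonal. So for symmetric $Q$,
\begin{equation}\label{eq:var}
\Var(2v^\top g+g^\top Qg)=2\|v\|^2+\tfrac14\sum_kQ_{kk}^2+\tfrac12\sum_{k\ne l}Q_{kl}^2\ge2\|v\|^2+\tfrac14\|Q\|_F^2 .
\end{equation}
Taking for $Q$ the symmetric part of $v_1v_2^\top$ gives $\E[(v_1^\top g)^2(v_2^\top g)^2]\ge\|v_1\|^2\|v_2\|^2/8$.

\emph{Spectrum.} Let $a,b\in\mathbb R^d$ be supported on the coordinates of $y_1,\dots,y_{d-2}$, and put
\[
f=2(1+h)\,a^\top x+(8+z+4h)\,b^\top x .
\]
By \eqref{eq:compare}, the quadratic form of $S^\star$ at $(a,b)$ is $\E_{\mu_w}[f^2/(4(1+h)^2)]\ge\E_\nu f^2/10$. Given $(z,J)$, the odd and even parts of $f$ as a function of $g$ are orthogonal. When $z=0$, they are $2(a+4b)^\top x$ and $2h\,(a+2b)^\top x$. When $z=1$, the odd part is $2(1+w_0)(a+\bar pb)^\top x$, where $\bar p=(9+4w_0)/(2+2w_0)\in[4.3,4.7]$. The quadratic form is therefore at least
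\[
\frac cL\sum_{k\ge1}\Big[(a_k+4b_k)^2+\omega_{j(k)}(a_k+2b_k)^2+\gamma(k)(a_k+\bar pb_k)^2\Big].
\]
Each bracket is a form in two variables, with $\omega_{j(k)},\gamma(k)\le1$. Its larger eigenvalue is at least $17$, and its smaller one is at least $c(\gamma(k)+\omega_{j(k)})$. The pairs $(a,b)$ range over a subspace of codimension four, so eigenvalue interlacing yields \eqref{eq:spec}.

\emph{Diversity.} Let $L=1$ with all levels $1$, so that $y$ consists of independent copies of $g_1$. For symmetric $A$ of rank at most four, write $x^\top Ax=a_0+2v^\top y+y^\top Qy$. Its mean under $\nu$ is $\bar a=a_0+\frac12\Tr Q$. Since $Q$ has rank at most four, $|\Tr Q|\le2\|Q\|_F$. By \eqref{eq:var} and \eqref{eq:compare},
\[
\|A\|_F^2\le2\bar a^2+2\|v\|^2+3\|Q\|_F^2\le12\,\E_\nu(x^\top Ax)^2\le24\,\E_{\mu_w}(x^\top Ax)^2 .
\]
Finally, $\|\alpha\|,\|\beta\|\ge1$ and $\|\alpha\|\|\beta\|\le9$. The first two coordinates of $\alpha$ and $\beta$ form a matrix with determinant $1-4w_0\ge4/5$. By Lagrange's identity, the sine of the angle between $\alpha$ and $\beta$ is at least $4/45$.
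\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Choose $w\in\W'$ with $\P(\Lambda\ge V\mid w)\ge1/10$. By \eqref{eq:rare}, the laws $\nu^{\otimes T}$ and $\mu_w^{\otimes T}$ are within $10^{-3}$ in total variation. So $\Lambda\ge V$ has probability at least $0.099$ in the market $(\mu_w,\theta_w)$. In that market, round $t$ has regret $\zeta_t^2/(4(1+h_t))\ge\zeta_t^2/4.4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Let $\mathcal G_t=\sigma(U,w_{B^c},x_1,\dots,x_T,D_1,\dots,D_t)$ and $\tau=\tau_{m-1}$. The contexts are independent of $w$, and each price $p_i$ is $\mathcal G_{i-1}$-measurable. By \eqref{eq:hard} and Bayes' formula, $w_B$ given $\mathcal G_t$ is Gaussian with precision matrix
\[
PI+\sum_{i\le t}(4-p_i)^2y_{i,B}y_{i,B}^\top .
\]
Since $\{\tau=t\}\in\mathcal G_t$, the same statement holds at time $\tau$.

Write $\mathcal I=\mathcal I_B(\tau)$. By Hadamard's determinant inequality, the conditional density is at most $(\mathcal I/2\pi)^{|B|/2}$. A ball in $\mathbb R^{B}$ of squared radius $\delta|B|/\mathcal I$ has volume at most $(2\pi e\delta/\mathcal I)^{|B|/2}$. So every $\mathcal G_\tau$-measurable vector $\widehat w$ satisfies
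\begin{equation}\label{eq:ball}
\P\big(\|w_B-\widehat w\|^2\le\delta|B|/\mathcal I\big)\le(e\delta)^{|B|/2}.
\end{equation}

For $t\le\tau$, let $p_t'=p_t$. For $t>\tau$, let $p_t'$ be the price that $\pi_m$ would post if stage $m$ never ended. All the $p_t'$ are $\mathcal G_\tau$-measurable, and $p_t'=p_t$ for $t\le\tau_m$. Consider
\[
\Lambda'=\sum_{t\in\mathcal T}\big\{8+z_t-2p_t'+(4-2p_t')\,w^\top y_t\big\}^2 .
\]
This is a nonnegative quadratic function of $w_B$ with $\mathcal G_\tau$-measurable coefficients. It equals $\Lambda(\mathcal T)$ when $\tau_m\ge\max\mathcal T$.

By Lemma~\ref{lem:conc}(b), $\sum_{t\in\mathcal T}y_{t,B}y_{t,B}^\top\succeq|\mathcal T|I/(8L)$ outside an event of probability $2e^{-c|\mathcal T|/L^2}$. Since $|4-2p_t'|\ge2$, we then have
\[
\Lambda'\ge\frac{|\mathcal T|}{2L}\|w_B-\widehat w\|^2,
\]
where $\widehat w$ is the minimum-norm minimizer of the quadratic. Now apply \eqref{eq:ball}.
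\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Apply Lemma~\ref{lem:post} with $\mathcal T=\{1,\dots,\lceil t'\rceil\}$ and $e\delta=(40L)^{-2}$. Outside an event of probability $1/(20L)$, the inequality $\tau_m\ge t'$ implies
\[
\Lambda\ge c_L\,t'|B|/\mathcal I_B(\tau_{m-1}).
\]
Part (i) follows from $\mathcal I_B(\tau_{m-1})\le P+t$.

For (ii), let $j$ be the segment of $B$, and put $H=\sum_{i\le\min\{t,T\}}h_i^2\,\mathbf 1\{z_i=0,J_i=j\}$. In these rounds only the coordinates in $B$ contribute to $h_i$. Thus $\E H\le t|B|/(4LP)\le P/(4L)$, and $H\le5P$ outside an event of probability $1/(20L)$.

When $z_i=0$, equation \eqref{eq:hard} gives $2(4-p_i)=\zeta_i-(4-2p_i)h_i$. As $|4-2p_i|\le6$, it follows that $(4-p_i)^2\le\zeta_i^2/2+18h_i^2$. When $z_i\ne0$, we have $y_{i,k}^2\le P/t$ for $k\in B$. When $J_i\ne j$, we have $y_{i,B}=0$. Therefore, if $\tau_{m-1}<t$,
\[
\mathcal I_B(\tau_{m-1})\le P+P+\Lambda/2+18H\le92P+\Lambda/2 .
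\]
Either $\Lambda\ge P$ or $\mathcal I_B(\tau_{m-1})\le93P$, and (ii) follows in both cases.
\end{proof}

\section{Technical lemmas}

We use the following standard results.

\begin{lemma}[Sub-Gaussian vectors; {\cite[Theorem 5.39 and Remark 5.40]{Ver}}]\label{lem:conc}
Let $\phi_1,\dots,\phi_n\in\mathbb R^k$ be i.i.d.\ with $\|\phi_1\|_{\psi_2}\le A$. The following hold with constants depending only on $A$.
\begin{enumerate}
\item[(a)] If $t\ge Ck$, then $\P(\|\phi_1\|^2>t)\le2e^{-ct}$.
\item[(b)] If $0<\delta\le1$ and $n\ge Ck/\delta^2$, then $\P\big(\|n^{-1}\sum_i\phi_i\phi_i^\top-\E\phi_1\phi_1^\top\|>\delta\big)\le2e^{-cn\delta^2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Bernstein inequality; a case of {\cite[Theorem 1.4]{Tropp}}]\label{lem:bern}
Let $v_i\in\mathbb R^k$ be independent, with $\|v_i\|^2\le\delta$ and $\sum_i\E v_iv_i^\top\preceq I$. Then, for an absolute constant $c$,
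\[
\P\Big(\Big\|\sum_i(v_iv_i^\top-\E v_iv_i^\top)\Big\|>\tfrac14\Big)\le2k\,e^{-c/\delta}.
\]
\end{lemma}

\begin{lemma}[Bonami's lemma; {\cite[Chapter 9]{OD}}]\label{lem:bonami}
If $f$ is a polynomial of degree at most two in independent Rademacher signs, then $\E f^4\le81(\E f^2)^2$.
\end{lemma}

\end{document}
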